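# The Information Barrier: The Exact Cost Exponent of Tree Search for Feature Screening in Multi-Index Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When signals are rare and weak, there is a range of sample sizes in which the data identify almost all active covariates but no efficient screening method is known. We determine the exponent of the computational cost in this range for *tree searches*: procedures that grow candidate models one covariate at a time, with arbitrary utilities and backtracking. We consider multi-index regressions with a continuous link and a uniformly integrable information density, where the number $s$ of active covariates satisfies $s\log(p/n)=O(n)$. The covariates share any law with finite variance and have a known sparse dependency graph, in which the active ones are separated. The number of models that must be examined to reach the active set is $\exp\{H+o(n)\}$, for an explicit *information barrier* $H$. One procedure attains this bound without knowing the link, the coefficients, or $s$. When the active covariates are located at random, no tree search does better, even if it knows all three. For a single index with weak coefficients, we express $H$ through an integral of covariate information numbers. The lower bound is unconditional and has a counterpart for certain Markov chains, but it does not cover all algorithms.

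**KEYWORDS:** Best-first search; Computational–statistical tradeoff; Fisher information; Model-free; Rare and weak signals; Ultrahigh dimension

## 1. Introduction

Feature screening reduces a supervised problem with $p\gg n$ covariates by ranking them on a marginal utility (Fan and Lv 2008). Nandy, Chiaromonte, and Li (2022) introduced a model-free utility, the *covariate information number* (CIN). It is the average Fisher information that the response carries about a covariate. They proved sure screening under a minimum signal condition. Among the questions they left open were how to iterate the screen and what happens when signals are rare and weak.

The two questions are linked. Take a Gaussian linear model with $s$ equal coefficients, unit signal variance, and noise variance $\sigma^2$. The data determine almost all of the active set once $n$ exceeds about $2s\log(p/s)/\log(1+\sigma^{-2})$. Known efficient methods need about $2(1+\sigma^2)s\log(p/s)$ observations. Between these values, a typical active covariate is outranked by many inactive ones, so an iterated screen has to carry competing models forward. We ask how many.

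In this article we find that number to first order in the exponent, under the conditions summarized in the abstract and stated in Section 2.5.1. We propose *best-first information screening* (BIS) and show that it reaches the active set after examining $\exp\{H+o(n)\}$ models. We prove a matching lower bound for every tree search when the active covariates are located at random. The same procedure is simultaneously optimal for partial goals, such as finding a given fraction of the active set.

The CIN gives the exponent a simple form. Consider one index with $s$ coefficients of equal size, and let $n\sim2\alpha s\log(p/n)$. The cost is then

$$
\binom ps^{\eta(\alpha)+o(1)},\qquad \eta(\alpha)=\int_0^1\Big\{1-\alpha\,\frac{\omega(q)}q\Big\}_+dq. \tag{1}
$$

Here $\omega(q)$ is the CIN of a standard normal covariate that explains a fraction $q$ of the variance of the index. The formula does not depend on the law of the actual covariates.

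Three lines of earlier work are closest to ours.

(a) *Information-theoretic thresholds.* Scarlett and Cevher (2017) and Luneau, Barbier, and Macris (2020) studied when recovery is possible under a known link, without computational constraints.

(b) *Thresholds for efficient methods.* Takeuchi (2024) analyzed message passing under sublinear sparsity. For sparse superposition codes, Barbier, Dia, and Macris (2019) expressed its threshold through the Fisher information that also appears in (1).

(c) *Hardness between the thresholds.* Gamarnik and Zadik (2022) and Bandeira et al. (2022) gave geometric and low-degree evidence that sparse linear regression is hard in this range. For sparse principal components, Ding et al. (2024) and Ben Arous, Wein, and Zadik (2023) obtained tradeoffs between time and signal strength, with exponents matching up to constant or logarithmic factors.

Lines (a) and (b) locate the ends of the difficult range, and (c) concerns the order of the exponent inside it. To our knowledge, matching exponents inside the range have not been obtained before, even for the Gaussian linear model.

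Several of our tools are borrowed. The function $G$ below is a version of the potentials and first-moment curves used in (a)–(c). Best-first search on a penalized likelihood is the stack algorithm of sequential decoding (Fano 1963; Jelinek 1969), and Kohavi and John (1997) used best-first search for feature selection. Our lower bound is in the spirit of that of Jacobs and Berlekamp (1967) for sequential decoders, and uses a change of measure as in Scarlett and Cevher (2017). Our criterion combines maximum empirical mutual information (Csiszár and Körner 2011) with a penalty like that of Chen and Chen (2008). The use of a graph on the covariates follows Ke, Jin, and Fan (2014).

Section 2 defines the barrier and the procedure and states the main results. Section 3 evaluates the barrier through the CIN, and Section 4 discusses limitations. All proofs are in Section S1.

## 2. Best-First Information Screening (BIS)

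We observe $n$ independent copies of $(Y,X_1,\ldots,X_p)$. The response takes values in a standard Borel space, so it may be categorical, continuous, or multivariate. Each covariate takes values in $\mathbb R^w$ for a fixed $w$. Taking $w>1$ accommodates dummy codings, basis expansions, and groups of correlated measurements. Bold letters denote all $n$ observations.

The law of $Y$ given the covariates depends only on those in the *active set* $\mathcal A$, where $|\mathcal A|=s$. For $R\subseteq\mathcal A$, let $f_R(y|x_R)$ be the conditional density of $Y$ given $X_R$ with respect to the law $\nu$ of $Y$. Define

$$
\imath_R=\log f_R(Y|X_R),\qquad I(R)=E\,\imath_R,\qquad \Lambda=\log(p/n).
$$

Thus $\imath_R$ is the information density and $I(R)$ is the mutual information between $Y$ and $X_R$.

We are given a *dependency graph* on $\{1,\ldots,p\}$ with maximum degree $\Delta$. This means that two disjoint sets of covariates with no edge between them are independent. For a set $T$, let $\overline T$ consist of $T$ and its neighbors, and put $T^\circ=\overline T\cap\mathcal A$. For independent covariates the graph is empty, so $\overline T=T$ and $T^\circ=T\cap\mathcal A$.

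### 2.1. The Information Barrier

Locating one covariate costs about $\Lambda$ nats, while a set $R$ of active covariates supplies $nI(R)$ nats of evidence. The difference is

$$
G(R)=|R|\Lambda-nI(R),\qquad R\subseteq\mathcal A. \tag{2}
$$

A *target* is a nonempty family $\mathcal U$ of subsets of $\mathcal A$ that is closed under adding active covariates. Examples are $\{\mathcal A\}$, the sets containing a given fraction of $\mathcal A$, and the sets whose information exceeds a given level.

A *chain* from $S$ to $\mathcal U$ is a sequence $S=R_0\subseteq\cdots\subseteq R_L\in\mathcal U$, with $L\ge0$, that gains at most one element at each step. The *information barrier* is

$$
H(\mathcal U)=\max_{S\subseteq\mathcal A}\ \min_{\text{chains from }S\text{ to }\mathcal U}\ \max_{0\le i\le L}\{G(R_i)-G(S)\}. \tag{3}
$$

We write $H$ for $H(\{\mathcal A\})$.

**Theorem 2.1 (Properties of the barrier).** *Suppose that the active covariates are independent and $I(\mathcal A)<\infty$.*

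*(i) We have $0\le H(\mathcal U)\le H\le s\Lambda$. If $\mathcal U$ consists of the sets that miss at most $\delta s$ active covariates, then $H\le H(\mathcal U)+\delta s\Lambda$.*

*(ii) Deletions do not lower the barrier. For each target $\mathcal U$, there is $S\subseteq\mathcal A$ such that every sequence $S=R_0,R_1,\ldots,R_L\in\mathcal U$ of subsets of $\mathcal A$ with $|R_i\setminus R_{i-1}|\le1$ satisfies $\max_iG(R_i)\ge G(S)+H(\mathcal U)$.*

### 2.2. Estimation and Tuning Parameters

Fix nested partitions of the response space that generate its $\sigma$-field, the $h$th having at most $2^h$ slices. For a real response, one can cut at the dyadic quantiles of the standard normal law. Let $[y]_h$ be the slice containing $y$. For a vector $z$, let $[z]_h$ be the cell containing $z$ when each coordinate is cut into half-open intervals at the points $i2^{-h}$, $|i|\le h2^h$.

For $T\subseteq\{1,\ldots,p\}$, let $\widehat I(T)$ be the largest empirical mutual information between $[Y]_h$ and $[C^{\mathsf T}X_T]_h$, over all real $w|T|\times h$ matrices $C$. Set $\widehat I(\emptyset)=0$. Our criterion is

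$$
\widehat G(T)=|T|\Lambda-n\widehat I(T),\qquad |T|\le m:=\lfloor hn/\Lambda\rfloor. \tag{4}
$$

The only tuning parameter is the integer $h$. It may be any sequence satisfying

$$
h\to\infty,\qquad h^3\le\log n,\qquad h^4\log\{(\Delta+1)\Lambda\}=o(\Lambda). \tag{5}
$$

Under the conditions below, such a sequence exists and can be chosen from $n$, $p$, and $\Delta$ alone.

### 2.3. BIS Algorithm

BIS runs in stages, each organized around an *anchor* $S$. It keeps a queue of entries. An entry consists of a starting set and an ordered list of added covariates, and its *model* is their union. Initially $S=\emptyset$. Ties are broken in a fixed order.

1. Empty the queue. Insert every subset of $\overline S$ with at most $m$ elements as a starting set with no additions.
2. Remove the entry whose model $T$ has the smallest $\widehat G(T)$. This counts as one *step*, in which $T$ is *examined*.
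3. Minimize $\widehat G(S')$ over $S'\subseteq\overline T$ with $|S'|\le m$. If the minimum is at most $\widehat G(S)-n/h$, make the minimizer the new anchor and return to 1.
4. Otherwise, if $|T|<m$, insert each extension of the entry by one covariate $j\notin T$ for which the list of additions has at most $h$ increasing runs. Return to 2, or stop if the queue is empty.

The restriction on runs limits how many entries represent the same model.

### 2.4. Computational Burden and Tree Searches

Under the conditions below, one step requires $e^{o(n)}$ evaluations of $\widehat I$. Each evaluation is a maximum over $e^{o(n)}$ contingency tables (Section S1.3). We therefore measure cost by the number of steps, and compare BIS with the following class.

**Definition.** A *tree search of size $d$* is specified by a finite rooted tree. Each node $v$ carries:

- a set $L(v)$ of at most $d$ covariates, which is empty at the root and otherwise equals the parent's set with at most one covariate added;
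- a *priority*, which is any real measurable function of $\mathbf Y$ and $\mathbf X_{L(v)}$.

The first step visits the root. Each later step visits the node of highest priority among the unvisited children of visited nodes, with ties broken in a fixed order. The tree and priorities may be randomized. They may also depend on a *tuning message*, which is any function of the entire dataset with values in a fixed set of size $e^{o(n)}$.

The set $L(v)$ records the covariates consulted along a branch. The model being fitted may be any subset of it, so deletions are allowed. The class includes:

- marginal screening, iterated screening, and forward selection, with any utility;
- depth-first and best-first backtracking, random subset search, and exhaustive search;
- level-by-level pruning with data-dependent thresholds, as in beam search, provided the thresholds together take $o(n)$ bits to describe.

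BIS is a tree search of size at most $n(\Delta+1)$ for large $n$, up to a factor $e^{o(n)}$ in the number of steps (Section S1.4).

### 2.5. Optimality of BIS

#### 2.5.1. Assumptions and Regularity Conditions

All limits are as $n\to\infty$. The numbers $p$ and $s$, the coefficients, the graph, and the target may vary with $n$.

**C1 (Dimensions).** $p/n\to\infty$, $\log p=o(n)$, and $s\Lambda=O(n)$.

**C2 (Covariates).** The $X_j$ share a fixed law with mean zero and identity covariance. The graph satisfies $\log(\Delta+1)=o(\Lambda)$. Active covariates are at pairwise graph distance at least three.

**C3 (Link).** Given the covariates, $Y$ has law $Q(\cdot|Z)$, where $Z=\sum_{j\in\mathcal A}\beta_jX_j\in\mathbb R^K$ and $\sum_j\beta_j\beta_j^{\mathsf T}=\mathbb I_K$. The dimension $K$ and the kernel $Q$ are fixed, and $z\mapsto Q(\cdot|z)$ is continuous in total variation.

**C4 (Information).** The information densities $\imath_{\mathcal A}$ exist and are uniformly integrable over $n$.

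C1 covers both polynomial and ultrahigh dimension. C2 allows discrete covariates. It also allows standardized windows of $w$ consecutive terms of a stationary, finitely dependent sequence, so correlated effects inside a window may cancel marginally.

C4 always holds for a response with finitely many values. C3 and C4 both hold for $Y=g(Z)+\varepsilon$ when $g$ is continuous with at most exponential growth, and the independent error has finite variance and a bounded density (Section S1.2).

#### 2.5.2. Main Results

For the lower bound, let $\mathcal P$ be a maximal set of covariates at pairwise distance at least three. We say that the active covariates are *located at random* if their $s$ roles in the regression are assigned to members of $\mathcal P$ by a uniformly random injection. This does not change $I(\cdot)$ or the barrier. For the empty graph, $\mathcal P=\{1,\ldots,p\}$.

**Theorem 2.2 (Exact cost exponent).**

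*(i) Assume C1–C4 and (5). There is $\epsilon_n\to0$ such that, with probability tending to one, the following holds for all targets $\mathcal U$ simultaneously: BIS examines a member of $\mathcal U$ within*

$$
\exp\{H(\mathcal U)+\epsilon_nn\}
$$

*steps. In particular, it examines $\mathcal A$ itself within $\exp\{H+\epsilon_nn\}$ steps.*

*(ii) Assume C1, C2, and C4, and let the active covariates be located at random. Consider any tree search of size $d\le ne^{o(\Lambda)}$, which may know everything about the model except those locations. For every target $\mathcal U$ and fixed $\epsilon>0$, the probability that it visits a node with $L(v)^\circ\in\mathcal U$ within*

$$
\exp\{H(\mathcal U)-\epsilon n\}
$$

*steps tends to zero.*

Part (ii) needs no index structure. By Theorem 2.1(i), settling for all but $o(s)$ active covariates does not change the exponent.

Part (i) says that the right model is examined. When the sample is large enough, the criterion also approximately recognizes it.

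**Corollary 2.3 (Selection).** *Assume C1–C4, (5), and $s\Lambda\asymp n$. Suppose that for some $c>0$, uniformly in $R\subseteq\mathcal A$,*

$$
n\{I(\mathcal A)-I(R)\}\ge(1+c)|\mathcal A\setminus R|\Lambda-o(n). \tag{6}
$$

*Run BIS with a budget of at least $e^{H+\epsilon n}$ steps, for a fixed $\epsilon>0$. Let $\widehat T$ minimize $\widehat G$ among the examined models. Then $|\widehat T|\le m=o(n)$, and $\widehat T$ together with its neighbors contains all but $o_P(s)$ active covariates.*

A Markov chain on models can consult every covariate along one trajectory, so it need not be a tree search of small size. Chains that target the Gibbs law of our criterion meet the same barrier.

**Theorem 2.4 (Stochastic search).** *Assume C1–C4 and (5). Consider any data-dependent Markov chain on $\{T:|T|\le m\}$ that leaves $\pi(T)\propto e^{-\widehat G(T)}$ invariant and adds at most one covariate per move. It may delete any number. Start it at the set $S$ of Theorem 2.1(ii). For fixed $\epsilon>0$, the probability that one of its first $e^{H(\mathcal U)-\epsilon n}$ states satisfies $T^\circ\in\mathcal U$ tends to zero.*

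## 3. The Barrier and the Covariate Information Number

### 3.1. A Formula for Weak Signals

Let $K=1$. Define a Gaussian reference model in which $(M_q)_{0\le q\le1}$ is a standard Brownian motion and $Y\sim Q(\cdot|M_1)$. For $0<q<1$, the standard normal covariate $\xi_q=M_q/\sqrt q$ explains a fraction $q$ of the variance of the index. Its CIN is

$$
\omega(q)=E\Big[\Big\{\frac{\partial}{\partial x}\log f(Y\,|\,\xi_q=x)\Big|_{x=\xi_q}\Big\}^2\Big].
$$

A standard normal variable has density information one, so this is also its normalized CIN. We call $\mathcal J(q)=\omega(q)/q$ the *CIN profile* of the link.

**Theorem 3.1 (The barrier as an integral of the CIN).** *Assume C1–C4, $K=1$, and $\max_j|\beta_j|\to0$. The profile $\mathcal J$ is nondecreasing and integrable, and $\mathcal J(0+)=\operatorname{var}\{E(M_1|Y)\}$. Let $q_a$ be the sum of the $a$ largest values of $|\beta_j|^2$. Then*

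$$
H=\max_{0\le a\le b\le s}\Big\{(b-a)\Lambda-\frac n2\int_{q_a}^{q_b}\mathcal J(q)\,dq\Big\}+o(n). \tag{7}
$$

*If moreover $|\beta_j|^2=1/s$ for all $j\in\mathcal A$ and $n/(2s\Lambda)\to\alpha\in(0,\infty)$, then*

$$
\frac{H}{\log\binom ps}\to\eta(\alpha)=\int_0^1\{1-\alpha\mathcal J(q)\}_+\,dq, \tag{8}
$$

*and (6) holds whenever $\alpha\int_0^1\mathcal J>1$.*

For equal coefficients, therefore, in the range

$$
\frac1{\int_0^1\mathcal J(q)\,dq}<\alpha<\frac1{\mathcal J(0+)},
$$

almost all of the active set can be recovered, but every tree search covered by Theorem 2.2(ii) needs exponentially many steps. The initial value of the profile sets the upper end of this range, and its average sets the lower end. The cost in between is the area by which $\alpha\mathcal J$ falls short of one.

### 3.2. Examples

In these examples the coefficients have equal size.

**Model (1): Linear regression.** Let $Y=Z+\sigma\varepsilon$, with $\varepsilon$ standard normal and $\sigma>0$. Then $\mathcal J(q)=1/(1+\sigma^2-q)$. Let $t=\alpha/(1+\sigma^2)$, the sample size as a fraction of $2(1+\sigma^2)s\Lambda$. Throughout the range above,

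$$
\eta=(1+\sigma^2)(1-t+t\log t). \tag{9}
$$

The exponent vanishes quadratically as $t\uparrow1$. Table 1 shows that it can be far below the value one of exhaustive search.

**Table 1.** Exponent (9) at signal-to-noise ratio 5 ($\sigma^2=0.2$). The cost is $\binom ps^{\eta+o(1)}$, and (6) holds for $t>0.466$.

| $t$ | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 | 1 |
|---|---|---|---|---|---|---|
| $\eta$ | 0.184 | 0.112 | 0.060 | 0.026 | 0.006 | 0 |

**Model (2): Symmetric links.** For $Y=Z^2+\sigma\varepsilon$ or $Y=\cos Z+\sigma\varepsilon$, symmetry gives $\mathcal J(0+)=0$. Hence $\eta(\alpha)>0$ for every finite $\alpha$. Formula (8) gives the cost at every sample size of order $s\Lambda$.

**Model (3): A sliced response.** Replacing $Y$ by a fixed finite slicing preserves C3 and C4. By the data processing inequality for Fisher information, it can only lower the profile. The resulting increase in (8) is the computational price of using those slices.

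## 4. Concluding Remarks

Under C1–C4, the barrier (3) is the exact cost exponent of tree search, and not knowing the link leaves it unchanged. For a single index with weak coefficients, the link enters only through its CIN profile. This gives the CIN an operational meaning beyond its use as a ranking device.

The results have four limitations. First, the lower bounds do not cover methods that combine all columns at once, such as spectral methods and convex relaxations, or algebraic methods such as meet-in-the-middle. These might have smaller exponents. Second, the $o(n)$ terms may decay slowly. When $H=o(n)$ we obtain subexponential rather than polynomial cost, and we make no claim about finite samples. Third, Corollary 2.3 gives almost complete selection, not exact selection. Fourth, C2 excludes designs with long-range dependence, such as factor models.

It remains open whether a Metropolis chain attains the bound in Theorem 2.4.

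## Supplementary Materials

## S1. Proofs

By C1, $s=o(n)$ and $\Lambda=o(n)$. In particular, $\mathcal A$ has $e^{o(n)}$ subsets. By C2, the active covariates are independent, and each covariate equals or neighbors at most one of them.

### S1.1. Proof of Theorem 2.1

Since $I(\cdot)$ is nondecreasing,

$$
G(R\cup\{j\})\le G(R)+\Lambda. \tag{S1}
$$

Every chain to $\{\mathcal A\}$ is a chain to $\mathcal U$. A chain that ends within $\delta s$ elements of $\mathcal A$ can be completed at an additional height of at most $\delta s\Lambda$. These facts give (i).

For $j\notin R$, independence shows that $I(R\cup\{j\})-I(R)$ is the mutual information between $X_j$ and $(Y,X_R)$. This is nondecreasing in $R$, so $G$ is submodular:

$$
G(R\cup R')+G(R\cap R')\le G(R)+G(R'). \tag{S2}
$$

Let $S_1$ attain the maximum in (3), and let $S$ minimize $G$ over the subsets of $S_1$. A chain $(R_i)$ from $S$ gives a chain $(R_i\cup S_1)$ from $S_1$, and

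$$
G(R_i\cup S_1)-G(S_1)\le G(R_i)-G(R_i\cap S_1)\le G(R_i)-G(S).
$$

Thus $S$ also attains the maximum, and no subset of $S$ has a smaller value of $G$.

We now use the uncrossing argument of Bienstock and Seymour (1991). Suppose that some sequence as in (ii) has $G(R_i)<G(S)+H(\mathcal U)$ throughout. Among such sequences of the same length, choose one minimizing $\sum_iG(R_i)$ and, subject to that, maximizing $\sum_i|R_i|$.

Suppose that $R_{i-1}\not\subseteq R_i$ for some $i$. Replacing $R_i$ by $R_{i-1}\cup R_i$ preserves the constraints on steps and endpoints. By our choice of sequence, $G(R_{i-1}\cup R_i)>G(R_i)$. Then (S2) gives $G(R_{i-1}\cap R_i)<G(R_{i-1})$. If $i=1$, this contradicts the choice of $S$. If $i>1$, replacing $R_{i-1}$ by $R_{i-1}\cap R_i$ gives an admissible sequence with a smaller sum, again a contradiction.

The sequence is therefore a chain. This is impossible because $S$ attains the maximum in (3). ∎

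### S1.2. Information Densities

Let $\jmath$ be the information density between any function of $Y$ and any function of $X_{\mathcal A}$. Changing measure to the product of the marginal laws gives

$$
Ee^{-\jmath}\le1,\qquad Ee^{\jmath-\imath_{\mathcal A}}\le1. \tag{S3}
$$

Thus $\jmath_-$ and $(\jmath-\imath_{\mathcal A})_+$ have exponential tails. Under C4, the family of all such $\jmath$, over all $n$, is uniformly integrable.

We can also verify the additive example of Section 2.5.1. C3 follows from continuity of translation in $L^1$. Let $f_Y$ be the Lebesgue density of $Y$ and $\kappa$ the Cauchy density. Then

$$
\imath_{\mathcal A}\le C+\log(1+Y^2)+\log\{\kappa(Y)/f_Y(Y)\}.
$$

The second term is bounded in $L^2$, and the exponential of the third has mean at most one. Together with the first inequality of (S3), this gives C4.

Write $\ell_R=\sum_{i=1}^n\log f_R(Y_i|X_{i,R})$.

**Lemma S1.** *Under C1 and C4, $\max_{R\subseteq\mathcal A}|\ell_R-nI(R)|=o_P(n)$.*

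*Proof.* Let $\zeta$ be either $\imath_R$ or $\imath_{\mathcal A}-\imath_R$. These variables are uniformly integrable and satisfy $Ee^{-\zeta}\le1$. Given $\delta>0$, choose $B$ such that $E\min(\zeta,B)\ge E\zeta-\delta/2$ for all of them. The truncated variables are uniformly subexponential. Bernstein's inequality gives $c>0$, independent of $R$ and $n$, such that for independent copies $\zeta_i$,

$$
P\Big\{\sum_{i=1}^n\zeta_i<n(E\zeta-\delta)\Big\}\le e^{-cn}.
$$

By a union bound, with probability tending to one, all $R$ satisfy

$$
\ell_R\ge n\{I(R)-\delta\},\qquad \ell_{\mathcal A}-\ell_R\ge n\{I(\mathcal A)-I(R)-\delta\}.
$$

The weak law for uniformly integrable arrays gives $\ell_{\mathcal A}=nI(\mathcal A)+o_P(n)$. Subtracting the second inequality from this yields the upper bound on $\ell_R$. ∎

Put $Z_R=\sum_{j\in R}\beta_jX_j$. Let $I_k(R)$ be the mutual information between $[Y]_k$ and $[Z_R]_k$.

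**Lemma S2.** *Under C2–C4, $I(R)-I_k(R)\to0$ as $k\to\infty$, uniformly in $n$ and $R\subseteq\mathcal A$. The same holds if the grid is translated by a fixed amount.*

*Proof.* Write $M=Z_R$ and $M'=Z-M$. They are independent, and each has second moment at most $K$. The law of $Y$ given $X_R$ depends only on $M$, so $\imath_R$ is the information density of $(Y,M)$.

Let $(z_i)$ be dense in $\mathbb R^K$ and set $\rho=\sum_{i\ge1}2^{-i}Q(\cdot|z_i)$. By C3, $\rho$ dominates every $Q(\cdot|z)$. Let $\Pi_k$ be the Markov kernel that redraws a response from $\rho$ conditioned on its slice. Martingale convergence gives $\|\Pi_kQ(\cdot|z)-Q(\cdot|z)\|_1\to0$ for each $z$. The convergence is uniform on compact sets, because $Q$ is continuous and each $\Pi_k$ is a contraction.

Obtain $\widetilde Y$ from $Y$ through $\Pi_k$. Independently, obtain $\widetilde M$ by redrawing $M$ from its own law conditioned on its cell. The $L^1$ distance between the laws of $(Y,M)$ and $(\widetilde Y,\widetilde M)$ is at most

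$$
E\|\Pi_kQ(\cdot|Z)-Q(\cdot|Z)\|_1+E\|Q(\cdot|M+M')-Q(\cdot|\widetilde M+M')\|_1 .
$$

By tightness and C3, this tends to zero uniformly in $n$ and $R$.

Let $g$ and $\tilde g$ be the densities of the two pairs with respect to $\rho\otimes\operatorname{Law}(M)$. Let $g_Y$ and $\tilde g_Y$ be their response marginals. Under the law of $(Y,M)$, both $E|\tilde g/g-1|$ and $E|\tilde g_Y/g_Y-1|$ are bounded by the distance above. Hence

$$
\log(g/g_Y)-\log(\tilde g/\tilde g_Y)\to0
$$

in probability, uniformly in $n$ and $R$. The first term is $\imath_R$. The second is exactly the information density of $([Y]_k,[M]_k)$. Uniform integrability allows us to take expectations. ∎

### S1.3. Two Uniform Bounds for the Criterion

**Lemma S3.** *Assume C1–C4 and (5). There is $\delta_n\to0$ such that, with probability tending to one,*

$$
\widehat G(R)\le G(R)+\delta_nn\quad\text{for all }R\subseteq\mathcal A, \tag{S4}
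$$

$$
\sum_{|T|\le m}\exp\{G(T^\circ)-\widehat G(T)\}\le e^{\delta_nn}. \tag{S5}
$$

*Proof.* For large $n$ we have $s\le m$ and $K\le h$.

Fix $k$, and choose $C$ so that $C^{\mathsf T}X_R$ is $Z_R$ padded with zeros. The partitions are nested. Therefore, once $h\ge k$, $\widehat I(R)$ is at least the empirical mutual information of $([Y]_k,[Z_R]_k)$. This table has a fixed number of cells. By Hoeffding's inequality and a union bound, its frequencies approach their expectations uniformly over $R$. Mutual information is uniformly continuous on tables of fixed size, so $\widehat I(R)\ge I_k(R)-o_P(1)$ uniformly. Letting $k\to\infty$ and applying Lemma S2 proves (S4).

For (S5), fix $T$ with $|T|\le m$, and let $g=2h2^h+1$ be the number of cut points. The cells assigned to the observations by one column of $C$ are determined by that column's membership in $ng$ half-spaces, in dimension at most $wm$. The standard bound for hyperplane arrangements shows that, as $C$ varies, the number of assignments $c=(c_1,\ldots,c_n)$ of observations to cells is at most

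$$
\{eng/(wm)\}^{whm}=e^{o(n)},
$$

where we used (5). The set of assignments depends only on $\mathbf X_T$.

Each contingency table has $D=2^h(g+1)^h=n^{o(1)}$ entries. Its empirical conditional law of slice given cell therefore belongs to a fixed set $\mathcal K$ of at most $(n+1)^D=e^{o(n)}$ probability kernels. Empirical slice frequencies maximize the multinomial likelihood, so

$$
e^{n\widehat I(T)}\le\sum_c\sum_{\theta\in\mathcal K}\prod_{i=1}^n\frac{\theta([Y_i]_h\,|\,c_i)}{\nu([Y_i]_h)}.
$$

As a function of the response, each factor integrates to at most one against $\nu$.

The covariates in $\mathcal A\setminus T^\circ$ are independent of those in $T\cup T^\circ$. Given $\mathbf X_{T\cup T^\circ}$, the responses are thus independent with densities $f_{T^\circ}$. It follows that

$$
E\exp\{n\widehat I(T)-\ell_{T^\circ}\}\le e^{o(n)} \tag{S6}
$$

uniformly in $T$.

A set with $T^\circ=R$ contains, for each $j\in R$, a distinct covariate equal or adjacent to $j$. Hence there are at most $(\Delta+1)^{|R|}\binom pt$ such sets of size $|R|+t$. Consequently,

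$$
\sum_{|T|\le m}e^{-(|T|-|T^\circ|)\Lambda}\le(\Delta+2)^s\sum_{t\le m}\frac{n^t}{t!}\le(\Delta+2)^s(en/m)^m=e^{o(n)}. \tag{S7}
$$

By (S6), (S7), and Markov's inequality, with probability tending to one,

$$
\sum_{|T|\le m}\exp\{n\widehat I(T)-\ell_{T^\circ}-(|T|-|T^\circ|)\Lambda\}\le e^{o(n)}.
$$

Lemma S1 replaces $\ell_{T^\circ}$ by $nI(T^\circ)$ at a uniform cost of $o_P(n)$. This proves (S5). ∎

### S1.4. Proofs of Theorem 2.2(i) and Corollary 2.3

Work on the event of Lemma S3. All $o(n)$ terms below are uniform over sets and targets. From (S5), for every $T$ and $x$,

$$
G(T^\circ)\le\widehat G(T)+o(n),\qquad \#\{T:\widehat G(T)\le G(T^\circ)+x\}\le e^{x+o(n)}. \tag{S8}
$$

Fix a target $\mathcal U$ and a stage with anchor $S$.

*A route to the target.* The set $S^\circ\subseteq\overline S$ is a starting set of the stage. By (3), there is a chain from $S^\circ$ to $\mathcal U$ on which $G\le G(S^\circ)+H(\mathcal U)$. Split its additions into at most $h$ consecutive blocks of at most $\lceil s/h\rceil$ covariates, and sort each block by label. The resulting route obeys the restriction on runs.

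Sorting does not change the sets at the ends of blocks. By (S1), it raises the maximum of $G$ by at most $\lceil s/h\rceil\Lambda=o(n)$. By (S4) and (S8), every model $R$ on the route satisfies

$$
\widehat G(R)\le\widehat G(S)+H(\mathcal U)+o(n). \tag{S9}
$$

*Counting the steps.* Until the stage ends or the last model of the route is examined, some entry of the route is in the queue. Every model $T$ examined in that period therefore satisfies the bound (S9).

If $T$ does not end the stage, then $\widehat G(T^\circ)>\widehat G(S)-n/h$, because $T^\circ$ is a candidate in item 3 of the algorithm. By (S4), $\widehat G(S)\le G(T^\circ)+o(n)$. Combining this with (S9) gives

$$
\widehat G(T)\le G(T^\circ)+H(\mathcal U)+o(n).
$$

By (S8), at most $e^{H(\mathcal U)+o(n)}$ models have this property. An entry is determined by assigning each element of its model to the starting set or to one of $h$ runs. Each model thus has at most $(h+1)^m=e^{o(n)}$ entries. So within $e^{H(\mathcal U)+o(n)}$ steps, the stage either ends or examines a member of $\mathcal U$.

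*Counting the stages.* We have $\widehat G(\emptyset)=0$ and $\widehat G\ge-nh$. Each new anchor lowers $\widehat G$ by at least $n/h$, so there are at most $h^2+1$ stages. This proves Theorem 2.2(i).

For the corollary, $\mathcal A$ has been examined. Hence

$$
G(\widehat T^\circ)\le\widehat G(\widehat T)+o(n)\le\widehat G(\mathcal A)+o(n)\le G(\mathcal A)+o(n).
$$

Condition (6) says that $G(R)-G(\mathcal A)\ge c|\mathcal A\setminus R|\Lambda-o(n)$. Therefore $|\mathcal A\setminus\widehat T^\circ|=o(n/\Lambda)=o(s)$. ∎

*BIS as a tree search.* Take as nodes all possible histories of an entry: its starting set and additions, preceded by those of the entries that ended earlier stages. Give lowest priority to histories that violate the rules. Order the others by stage, latest first, and then by increasing $\widehat G$.

Along a branch, each stage consults only the neighborhoods of its anchor and of its last model. This amounts to at most $d=2(h^2+1)(\Delta+1)m$ covariates, and $d\le n(\Delta+1)$ for large $n$. Neighborhoods can be read one covariate at a time through auxiliary nodes of top priority. This multiplies the number of steps by $O(d)=e^{o(n)}$.

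### S1.5. Proof of Theorem 2.2(ii)

Let $N=\lfloor e^{H(\mathcal U)-\epsilon n}\rfloor$, and assume $N\ge1$. By Lemma S1, there is $\delta_n\to0$ for which

$$
\mathcal E=\Big\{\max_R|\ell_R-nI(R)|\le\delta_nn\Big\}
$$

has probability tending to one. Fix the external randomization and one value of the tuning message.

*Restricting the search.* For a set $V$ of covariates, the nodes with $L(v)\subseteq V$ form a rooted subtree. The search run on this subtree uses only $(\mathbf Y,\mathbf X_V)$. It visits those nodes in the same relative order as the full search. Indeed, whenever the full search selects a node of the subtree, that node has the highest priority among the available nodes of the subtree, and the claim follows by induction. Thus a subtree node visited within $N$ steps of the full search is also visited within $N$ steps of the restricted search.

*Crossing the barrier.* Let $S$ attain the maximum in (3). Along the branch to a node with $L(v)^\circ\in\mathcal U$, the sets $S\cup L(\cdot)^\circ$ form a chain from $S$ to $\mathcal U$. Success therefore requires visiting a node $v$ for which $T=L(v)^\circ\setminus S$ satisfies

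$$
G(S\cup T)-G(S)\ge H(\mathcal U). \tag{S10}
$$

Fix such a set $T$ of active roles, and put $W=\mathcal A\setminus(S\cup T)$. Condition on the locations of $S$ and $W$, and let $V$ be the complement of $\overline W$. If $L(v)^\circ\setminus S=T$, then $L(v)\subseteq V$. Visiting such a node within $N$ steps therefore implies the event

$$
E_T=\{\text{one of the first }N\text{ nodes of the search restricted to }V\text{ has }T\subseteq\overline{L(v)}\}.
$$

This event is determined by $\mathbf Y$, $\mathbf X_V$, and the location of $T$.

*Changing measure.* Since $X_W$ is independent of $X_V$, the responses have conditional densities $f_{S\cup T}$ given $\mathbf X_V$ and the location of $T$. Let $P_0$ be the law obtained by using $f_S$ instead. The likelihood ratio is $\exp(\ell_{S\cup T}-\ell_S)$.

Under $P_0$, the location of $T$ is independent of $(\mathbf Y,\mathbf X_V)$. It is uniform over injections into the unused part of $\mathcal P$. Each $\overline{L(v)}$ contains at most $d$ members of $\mathcal P$, and maximality gives $|\mathcal P|\ge p/(\Delta^2+1)$. Hence

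$$
P_0(E_T)\le N\Big(\frac d{|\mathcal P|-s}\Big)^{|T|}\le N\exp\{-|T|\Lambda+o(n)\},
$$

where we used $s\cdot o(\Lambda)=o(n)$. On $\mathcal E$, the log-likelihood ratio is at most $n\{I(S\cup T)-I(S)\}+2\delta_nn$. By (S10),

$$
P(E_T\cap\mathcal E)\le N\exp\{G(S)-G(S\cup T)+o(n)\}\le e^{-\epsilon n+o(n)}.
$$

Average over the conditioned locations and the randomization. Then sum over at most $2^s$ sets $T$ and $e^{o(n)}$ tuning messages. The probability of success is at most $P(\mathcal E^c)+e^{-\epsilon n+o(n)}$, which tends to zero. ∎

### S1.6. Proof of Theorem 2.4

Condition on data satisfying Lemma S3, and let $(T_t)$ be the chain. The sets $T_t^\circ$ start at $S$ and gain at most one element per move. By Theorem 2.1(ii), they cannot reach $\mathcal U$ unless the chain visits

$$
\mathcal C=\{T:G(T^\circ)\ge G(S)+H(\mathcal U)\}.
$$

Invariance of $\pi$ gives $P(T_t\in\mathcal C)\le\pi(\mathcal C)/\pi(S)$ for every $t$. By (S5),

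$$
\sum_{T\in\mathcal C}e^{-\widehat G(T)}\le e^{-G(S)-H(\mathcal U)+o(n)},
$$

while (S4) gives $e^{-\widehat G(S)}\ge e^{-G(S)-o(n)}$. Thus $P(T_t\in\mathcal C)\le e^{-H(\mathcal U)+o(n)}$. A union bound over $t$ completes the proof. ∎

### S1.7. Proof of Theorem 3.1

Let $\Phi(q)$ be the mutual information between $Y$ and $M_q$ in the reference model. Put $q(R)=\sum_{j\in R}|\beta_j|^2$.

*Gaussian limit.* Suppose that $q(R_n)\to q$. By the Lindeberg theorem, $(Z_{R_n},Z)$ converges in law to $(M_q,M_1)$. Translate the grid by $1/3$, so that $M_q$ puts no mass on a cut point, even when $q=0$.

For fixed $k$, continuity of $Q$ implies that the cell probabilities of $([Y]_k,[Z_{R_n}]_k)$ converge to those of the reference model. The corresponding reference mutual informations increase to $\Phi(q)$ as $k\to\infty$. Lemma S2 now gives

$$
I(R_n)\to\Phi(q). \tag{S11}
$$

Taking $R_n=\mathcal A$ and using C4 shows that $\Phi(1)<\infty$.

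*The profile.* This step is the classical de Bruijn identity in its Brownian form (see Lehec 2013). Let $f_u(y|x)$ be the density of $Y$ given $M_u=x$, relative to the reference law of $Y$. For $0<u<1$ it is a Gaussian convolution of $f_1(y|\cdot)$, so it is positive and smooth in $x$. Its score is

$$
v_u=\partial_x\log f_u(Y|M_u)=\frac{E(M_1-M_u\,|\,Y,M_u)}{1-u}.
$$

Thus $\mathcal J(u)=Ev_u^2\le1/(1-u)$. Differentiating the convolution gives $v_u=E(v_{u'}|Y,M_u)$ for $u<u'<1$, so $\mathcal J$ is nondecreasing.

The joint law of $Y$ and the Brownian path is absolutely continuous with respect to the product of their laws. Backward martingale convergence and Blumenthal's zero–one law therefore give $v_u\to E(M_1|Y)$ in $L^2$ as $u\downarrow0$. This identifies $\mathcal J(0+)$.

Under the product law, $f_u(Y|M_u)$ is a positive martingale starting at one. By Itô's formula and Girsanov's theorem, under the joint law,

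$$
\log f_q(Y|M_q)=\int_0^qv_u\,dB_u+\frac12\int_0^qv_u^2\,du,\qquad q<1,
$$

for a Brownian motion $B$. Taking expectations gives

$$
\Phi(q)=\frac12\int_0^q\mathcal J(u)\,du. \tag{S12}
$$

Lower semicontinuity of mutual information and data processing extend (S12) to $q=1$. Hence $\mathcal J$ is integrable, and $\Phi$ is continuous, nondecreasing, and convex. Applying (S11) along subsequences now yields

$$
\max_{R\subseteq\mathcal A}|I(R)-\Phi(q(R))|\to0. \tag{S13}
$$

*Evaluating the barrier.* By (S13), replacing $G$ by $G^*(R)=|R|\Lambda-n\Phi(q(R))$ changes $H$ by $o(n)$. Convexity of $\Phi$ makes $G^*$ submodular. Order the active covariates by decreasing $|\beta_j|$, let $C_b$ contain the first $b$ of them, and put $g_b=G^*(C_b)$. Every set of size $b$ has $G^*\ge g_b$.

A chain from $C_a$ to $\mathcal A$ passes through a set of each size $b\ge a$. The barrier of $G^*$ is therefore at least $\max_{a\le b}(g_b-g_a)$. Conversely, from any $S$ follow the chain $S\cup C_b$, $b=0,\ldots,s$. With $a=|S\cap C_b|\le b$, submodularity gives

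$$
G^*(S\cup C_b)-G^*(S)\le G^*(C_b)-G^*(S\cap C_b)\le g_b-g_a.
$$

Together with (S12), this proves (7).

For equal coefficients, $g_b$ is concave in $b$ and $g_0=0$, so the maximum is attained with $a=0$. Also $s\to\infty$ and $\log\binom ps\sim s\Lambda$. Hence

$$
\frac H{\log\binom ps}\to\max_{0\le q\le1}\int_0^q\{1-\alpha\mathcal J(u)\}\,du=\eta(\alpha),
$$

where the last equality holds because $\mathcal J$ is nondecreasing. Finally, convexity gives $\Phi(1)-\Phi(q)\ge(1-q)\Phi(1)$. With (S13), this proves (6) whenever $2\alpha\Phi(1)=\alpha\int_0^1\mathcal J>1$. ∎

## References

Bandeira, A. S., El Alaoui, A., Hopkins, S. B., Schramm, T., Wein, A. S., and Zadik, I. (2022), "The Franz–Parisi Criterion and Computational Trade-offs in High Dimensional Statistics," *Advances in Neural Information Processing Systems*, 35.

Barbier, J., Dia, M., and Macris, N. (2019), "Universal Sparse Superposition Codes With Spatial Coupling and GAMP Decoding," *IEEE Transactions on Information Theory*, 65; arXiv no. 1707.04203.

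Ben Arous, G., Wein, A. S., and Zadik, I. (2023), "Free Energy Wells and Overlap Gap Property in Sparse PCA," *Communications on Pure and Applied Mathematics*, 76.

Bienstock, D., and Seymour, P. (1991), "Monotonicity in Graph Searching," *Journal of Algorithms*, 12, 239–245.

Chen, J., and Chen, Z. (2008), "Extended Bayesian Information Criteria for Model Selection With Large Model Spaces," *Biometrika*, 95, 759–771.

Csiszár, I., and Körner, J. (2011), *Information Theory: Coding Theorems for Discrete Memoryless Systems* (2nd ed.), Cambridge: Cambridge University Press.

Ding, Y., Kunisky, D., Wein, A. S., and Bandeira, A. S. (2024), "Subexponential-Time Algorithms for Sparse PCA," *Foundations of Computational Mathematics*, 24.

Fan, J., and Lv, J. (2008), "Sure Independence Screening for Ultrahigh Dimensional Feature Space," *Journal of the Royal Statistical Society*, Series B, 70, 849–911.

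Fano, R. M. (1963), "A Heuristic Discussion of Probabilistic Decoding," *IEEE Transactions on Information Theory*, 9, 64–74.

Gamarnik, D., and Zadik, I. (2022), "Sparse High-Dimensional Linear Regression. Estimating Squared Error and a Phase Transition," *The Annals of Statistics*, 50, 880–903.

Jacobs, I. M., and Berlekamp, E. R. (1967), "A Lower Bound to the Distribution of Computation for Sequential Decoding," *IEEE Transactions on Information Theory*, 13, 167–174.

Jelinek, F. (1969), "Fast Sequential Decoding Algorithm Using a Stack," *IBM Journal of Research and Development*, 13, 675–685.

Ke, Z. T., Jin, J., and Fan, J. (2014), "Covariate Assisted Screening and Estimation," *The Annals of Statistics*, 42, 2202–2242.

Kohavi, R., and John, G. H. (1997), "Wrappers for Feature Subset Selection," *Artificial Intelligence*, 97, 273–324.

Lehec, J. (2013), "Representation Formula for the Entropy and Functional Inequalities," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 49, 885–899.

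Luneau, C., Barbier, J., and Macris, N. (2020), "Information Theoretic Limits of Learning a Sparse Rule," arXiv no. 2006.11313.

Nandy, D., Chiaromonte, F., and Li, R. (2022), "Covariate Information Number for Feature Screening in Ultrahigh-Dimensional Supervised Problems," *Journal of the American Statistical Association*, 117, 1516–1529.

Scarlett, J., and Cevher, V. (2017), "Limits on Support Recovery With Probabilistic Models: An Information-Theoretic Framework," *IEEE Transactions on Information Theory*, 63, 593–620.

Takeuchi, K. (2024), "Generalized Approximate Message-Passing for Compressed Sensing With Sublinear Sparsity," arXiv no. 2409.06320.
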